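# Bounding the Bias of Transfer Entropy Estimators under Sparse Long Ranged Dependencies

Claude

*Autonomous unpublished manuscript*

## Abstract

Transfer entropy (TE) is often estimated as the difference between the log losses of two discriminators. A *reduced* one sees the past of the target, and a *full* one also sees the past of the source. Garg et al. (2022) advocate this approach for long histories in which few lags matter, and expect the two biases to offset each other. We determine how far sparsity can help it. Consider a stationary pair of binary time series whose joint dynamics involve $k$ lags. We prove that the worst-case number $m$ of fixed lags that the reduced discriminator must read, to have bias at most $\epsilon<1/2$ bits, satisfies
$$\tfrac18(2\epsilon)^{-k}\le m+1\le(2e/\epsilon)^k .$$
The upper bound needs no mixing and does not depend on how long the lags are. If the target is a noisy function of $k$ lags of an i.i.d. source, the exponent is exactly $k-1$. An exponential lower bound also holds for hashcodes made of hyperplanes with integer weights, up to a factor logarithmic in the weights and the window length. In one example, TE is nearly zero and the full discriminator is exact with one lag, yet every such reduced discriminator of subexponential size yields a value near one bit. The lower bounds concern these classes of discriminators, not all estimators.

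## 1 INTRODUCTION

Transfer entropy (TE) measures how much the past of a source improves the prediction of a target, beyond what the target's own past achieves (Schreiber, 2000). In neuroscience and finance, the relevant history can be long while only a few of its entries matter. Nearest neighbor estimators do poorly in this setting, because irrelevant entries dominate the distances.

Garg et al. (2022) therefore fit two discriminators and subtract their log losses. They regularize both to give consistent outputs within the bins of a locality sensitive hash (LSH). Their theorems compare the resulting estimate with the population value of the same difference. The gap between that value and the true TE is a difference of two approximation errors. They argue that these errors partly cancel, and that the full discriminator should have the larger one, since it conditions on more variables.

We show that under sparsity the difficulty lies with the reduced discriminator, and we determine its extent. If the joint dynamics involve $k$ lags, the full discriminator needs only those lags. The reduced discriminator must instead infer the unseen source from the target. For stationary binary series and bias $\epsilon$, this takes $\Theta(1/\epsilon)^k$ lags in the worst case.

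The upper bound holds because time shifts commute. Sums of the $k$ lags form the image of a $k$-dimensional simplex, whose boundary is a small part of it however long the lags are. The lower bound uses $k$ nested time scales. Information at one scale reaches the next finer scale almost entirely through noisy observations, so it is contracted $k$ times.

Sec. 2 gives definitions and related work. Sec. 3 presents the constructions and the matching bounds, and Sec. 4 treats hashcodes. The theorems are proved in Appendix A.

## 2 BACKGROUND & RELATED WORKS

Let $Z_s=(X_s,Y_s)$, $s\in\mathbb Z$, be stationary, with values in a finite product alphabet of size $A$. For a set $S$ of integers, write $Y_S=(Y_s)_{s\in S}$. Intervals denote sets of integers, and logarithms are in base 2. We write $\mathcal H$ for entropy, $\mathcal I$ for mutual information, $h_2$ for the binary entropy function, and $h(Y)=\mathcal H(Y_0|Y_{<0})$ for the entropy rate. TE is
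$$\mathcal T_{X\to Y}=\mathcal H(Y_0|Y_{<0})-\mathcal H(Y_0|Z_{<0}).\tag{1}$$
For two discriminators $q_{\rm red}$ and $q_{\rm full}$, the population value of the estimator is
$$\mathcal T^q_{X\to Y}=\mathbb E\log\frac{q_{\rm full}(Y_0|Z_{<0})}{q_{\rm red}(Y_0|Y_{<0})}=\mathcal T_{X\to Y}+\mathcal D_{\rm red}-\mathcal D_{\rm full}.\tag{2}$$
Each $\mathcal D$ is the expected KL-divergence between the true conditional law and the corresponding discriminator. This is Eq. 9 of Garg et al. (2022).

**Definition 1.** $Z$ is a *$k$-lag system* if there is a set $K$ of $k$ positive integers such that the law of $Z_s$ given $Z_{<s}$ depends only on $Z_{s-K}$. Its *range* is $t=\max K$. It has a *white source* if $X$ is i.i.d. and $Y_s=\phi(X_{s-K},\xi_s)$, where $\xi$ is i.i.d. and independent of $X$.

In a $k$-lag system, the lags in $K$ suffice for $\mathcal D_{\rm full}=0$. If the reduced discriminator reads a finite set $S$ of positive lags, the smallest possible value of $\mathcal D_{\rm red}$ is
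$$\beta(S)=\mathcal H(Y_0|Y_{-S})-h(Y).$$
We study the number of lags needed for bias $\epsilon$,
$$m(\epsilon)=\min\{|S|:\beta(S)\le\epsilon\}.\tag{3}$$
The lags may be arbitrarily long and may be chosen with full knowledge of the system.

### 2.1 RELATED WORKS: PREDICTING A MARGINAL PROCESS

Estimators of directed information are analyzed by Jiao et al. (2013) and Kontoyiannis and Skoularidou (2016). Lag selection is used in nonuniform embedding (Faes et al., 2011), and has guarantees for certain fully observed sparse chains (Ost and Takahashi, 2022). In linear models, it is known that the reduced regression generally has infinite order and that truncating it causes bias (Barnett and Seth, 2015; Stokes and Purdon, 2017). Dettaa and Wang (2024) discuss a related loss of sparsity across forecast horizons.

The closest result is due to Sharan et al. (2018); see also Birch (1962) and Han et al. (2024). They show that the latest $I/\epsilon$ observations give average KL error at most $\epsilon$, where $I$ is the mutual information between past and future. Here this gives a window of about $t\log A/\epsilon$ lags, which grows with the range. Their matching lower bound on the window length concerns predictors that use the most recent observations. Our upper bound removes the range, and our lower bound holds for every set of lags. Marcus and Pavlov (2013) approximate the entropy of fully observed Markov random fields by finite conditioning, under strong spatial mixing. We have a hidden component and no mixing assumption.

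Several of our tools are classical. Averaging entropy over sets with small boundary is standard for amenable groups (Ornstein and Weiss, 1987). Lemma 2 is a weak form of Macaulay's growth bound for sumsets (Eliahou and Mazumdar, 2022), proved with the lexicographic representatives of Nathanson and Ruzsa (2002). The contraction in Lemma 3 follows from Wyner and Ziv (1973), and Evans and Schulman (1999) iterate such contractions along the depth of a circuit. Our examples are relatives of the system of Ledrappier (1978) and of the noisy shift registers of Meier and Staffelbach (1989). The main new step is the contraction across time scales in Lemma 4.

## 3 BIAS OF THE REDUCED DISCRIMINATOR

We first describe the two systems that attain the worst case, and then state the bounds.

### 3.1 GENERATING HARD SERIES VIA NESTED LAGS

Fix integers $d\ge1$ and $M\ge2$, and numbers $p,\delta\in(0,1/2)$. Put
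$$b_j=M^{j-1}\quad(1\le j\le d),\qquad \rho=1-2p,\qquad \gamma=M^{d-1}(1-2\delta)^{2(M-1)}.$$
The quantity $\gamma$ is an error term, and it tends to zero as $M\to\infty$. Let $N_s\sim{\rm Ber}(p)$ and $E_s\sim{\rm Ber}(\delta)$ be mutually independent innovations, and let $\oplus$ denote addition modulo 2.

The *register system* is
$$X_s=X_{s-b_1}\oplus\cdots\oplus X_{s-b_d}\oplus E_s,\qquad Y_s=X_{s-1}\oplus N_s.\tag{4}$$
It has $k=d$ lags and range $t=b_d$. The window of the last $t$ source bits is updated by an invertible linear map plus independent noise. Its stationary law is therefore uniform, and we take the stationary version. As in the synthetic benchmark of Garg et al. (2022), the target is a noisy copy of one source lag. The difference is that our source has memory.

The *parity system* is
$$X_s=N_s,\qquad Y_s=X_{s-1}\oplus X_{s-1-b_1}\oplus\cdots\oplus X_{s-1-b_d}\oplus E_s.\tag{5}$$
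It has a white source and $k=d+1$ lags.

In both systems every next symbol has probability at least $p\delta$, so both are ergodic. Both also satisfy
$$h(Y)\le h(Z)=h_2(p)+h_2(\delta).\tag{6}$$

### 3.2 THEORETICAL ANALYSIS

**Theorem 1.** *Let $Z$ be a $k$-lag system and $0<\epsilon<\log A$. Put $d=k$, or $d=k-1$ if the source is white. Then*
$$m(\epsilon)+1\le\left(\frac{e\log A}{\epsilon}\right)^d.\tag{7}$$

The next result limits what each lag can contribute in our two systems. Their whole past provides about $1-h_2(p)\asymp\rho^2$ bits about $Y_0$ when $\delta$ is small, whereas each lag provides at most $\rho^{2d+2}$.

**Theorem 2.** *In the register system and in the parity system, every finite set $S$ of positive lags satisfies*
$$\mathcal H(Y_0|Y_{-S})\ge1-(|S|+1)\rho^{2d+2}-\gamma.\tag{8}$$

See Sec. A.1 and Sec. A.3 for the proofs. The two theorems match up to an absolute constant in the base, simultaneously in the sparsity, the accuracy and the alphabet size.

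**Corollary 1.** *Let $X$ and $Y$ each take values in $\{0,1\}^r$, and let $0<\epsilon<r/2$. Let $m^*$ be the largest value of $m(\epsilon)$ over $k$-lag systems. Then, with $d=k$,*
$$\frac18\left(\frac r{2\epsilon}\right)^d\le m^*+1\le\left(\frac{2er}{\epsilon}\right)^d.\tag{9}$$
*Over $k$-lag systems with a white source, the same holds with $d=k-1$.*

*Proof.* The upper bound is Thm. 1. The lower bound is trivial if $d=0$, so let $d\ge1$.

Suppose first that $r=1$. Use the register system for the general class and the parity system for the white class, with
$$\rho^2=2\epsilon,\qquad h_2(\delta)=\epsilon/12,\qquad M\text{ so large that }\gamma\le\epsilon/12.\tag{10}$$
Pinsker's inequality gives $1-h_2(p)\ge\rho^2/(2\ln2)>1.44\epsilon$. By Eq. 6,
$$1-\gamma-h(Y)\ge\tfrac54\epsilon.\tag{11}$$
Thm. 2 now gives $\beta(S)\ge\frac54\epsilon-(|S|+1)(2\epsilon)^{d+1}$. Hence $\beta(S)\le\epsilon$ forces $|S|+1\ge\frac18(2\epsilon)^{-d}$.

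For general $r$, run $r$ independent copies of the system built for $\epsilon/r$. This preserves the lag set and multiplies every $\beta(S)$ by $r$. □

**Remark:** For fixed $k$, binary series and $\epsilon\to0$, the examples have nearly the shortest possible range. In Eq. 10 we have $1/\delta=O(\epsilon^{-1}\log(1/\epsilon))$ and $\gamma\le M^{d-1}e^{-4\delta(M-1)}$. So $M=O(\epsilon^{-1}\log^2(1/\epsilon))$ suffices, and the range is $\epsilon^{-(d-1)}$ up to logarithmic factors. The bound $m(\epsilon)\le\lceil2t/\epsilon\rceil$ of Sharan et al. (2018) shows that a range of this order is necessary. On these systems, optimal lag selection saves only logarithmic factors over reading their whole window.

## 4 CONSEQUENCES FOR HASHCODES

A hash function can combine many lags into one bit, so Thm. 2 does not cover it. We therefore consider a larger class of discriminators in the register system.

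Say that a reduced discriminator uses a *$B$-bit summary* if it is a function of the recent past $Y_{(-t,0)}$ and of a statistic of $Y_{\le-t}$ with at most $2^B$ values. This covers the following cases.

- Any function of $B$ lags, such as a tree ensemble with $B$ splits on single lags in total.
- Any recurrent model that scans its window from old to new with $B$ bits of state.
- Any function of $H$ linear forms in the last $L$ target values, with integer weights in $[-W,W]$. Here $B=H\log(WL+1)$.

In the last case, the part of each form that involves $Y_{\le-t}$ takes at most $WL+1$ values. This case includes every function of $H$ hyperplane hash bits with such weights. It also includes every network that sees the input only through a first layer of $H$ such units.

**Theorem 3.** *In the register system with $k$ lags, a reduced discriminator that uses a $B$-bit summary has expected log loss at least*
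$$1-B\rho^{2k}-\gamma.\tag{12}$$

**Corollary 2.** *Let $k\ge1$, and consider reduced discriminators that use a $B$-bit summary.*

*(a) For $0<\epsilon<1/2$, there is a register system with $k$ lags in which $\mathcal D_{\rm red}\le\epsilon$ requires $B\ge\frac18(2\epsilon)^{-(k-1)}$.*

*(b) For $0<\eta<1$, there are a constant $c>1$, depending only on $\eta$, and a register system with $k$ lags with the following property. If $B\le\eta c^k/3$ and the full discriminator is the exact one-lag model, then*
$$\mathcal T_{X\to Y}\le\eta\qquad\text{and}\qquad\mathcal T^q_{X\to Y}\ge1-\eta.$$

*Proof.* For (a), use the parameters of Eq. 10. Eqs. 11 and 12 give $\mathcal D_{\rm red}\ge\frac54\epsilon-B(2\epsilon)^k$.

For (b), take $h_2(p)=\eta/3$, $h_2(\delta)=\eta$ and $c=\rho^{-2}$, and choose $M$ so that $\gamma\le\eta/3$. The exact full model has loss $h_2(p)$, so Eq. 6 gives $\mathcal T_{X\to Y}\le h_2(\delta)=\eta$. Thm. 3 gives $\mathcal T^q_{X\to Y}\ge1-B\rho^{2k}-\gamma-h_2(p)\ge1-\eta$. □

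Thus the two errors in Eq. 2 need not cancel at all. The net bias can be positive and close to one bit, which is the largest TE a binary target can have.

**Remark:** The bias persists for in-sample estimates with learned hash functions. In (b), fix $H,W,L$ with $H\log(WL+1)\le\eta c^k/3$. There are finitely many choices of the linear forms. For each choice, the in-sample loss is at least the empirical conditional entropy of $Y_0$ given those forms. By the ergodic theorem, all these entropies converge to their population values. So the in-sample estimate has lower limit at least $1-\eta$, almost surely.

The hashcode length may also grow with the sample size $n$. Theorem 1 of Garg et al. (2022) assumes $2^H/n\to0$, and their regularizer vanishes exactly when the discriminator is constant on bins. For such a discriminator, with $2^H\le n$ and $W,L\le n$, we have $B\le3\log^2n$. In (b), the population value therefore stays at least $1-\eta$ whenever
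$$2\le n\le2^{\sqrt\eta\,c^{k/2}/3}.$$
This threshold is doubly exponential in $k$. There is no conflict with their theorems, which do not bound $\mathcal T^q_{X\to Y}-\mathcal T_{X\to Y}$.

## 5 CONCLUSIONS

For stationary binary $k$-lag systems, the reduced discriminator needs $\Theta(1/\epsilon)^k$ lags in the worst case, and $\Theta(1/\epsilon)^{k-1}$ if the source is white. Sparsity removes the dependence on the range, at a cost exponential in the number of active lags. Hyperplane hashing with bounded integer weights also incurs an exponential cost.

Our lower bounds do not cover estimators that fit the joint law and then marginalize the source. They also count all the lags a discriminator can read, so they do not give an exponential bound on the depth of an adaptive decision tree.

## A THEORETICAL PROOFS

### A.1 SUFFICIENT NUMBER OF LAGS

We bound the bias by the relative boundary of a set of times, and then find a small set with a small boundary.

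**Lemma 1.** *Let $Z$ have lag set $K$. For a finite nonempty $\Lambda\subset\mathbb Z$, put $\Lambda^\circ=\{s\in\Lambda:s-K\subset\Lambda\}$. Then some set $S$ of at most $|\Lambda|-1$ positive lags satisfies*
$$\beta(S)\le\left(1-\frac{|\Lambda^\circ|}{|\Lambda|}\right)\log A.$$

*Proof.* Expand $\mathcal H(Z_\Lambda)$ by the chain rule in time order. A term with $s\in\Lambda^\circ$ equals $h(Z)$, because its conditioning includes $Z_{s-K}$. Every other term is at most $\log A$. Hence
$$\mathcal H(Z_\Lambda)\le|\Lambda|\,h(Z)+(|\Lambda|-|\Lambda^\circ|)\log A.\tag{13}$$

Let $R$ be the diameter of $\Lambda$, and put $\theta=\mathcal H(X_0|X_{[-R,-1]},Y_{[-R,R]})$. The chain rule and stationarity give
$$\mathcal H(X_{[1,n]}|Y_{[1,n]})\le n\theta+2R\log A.$$
Dividing by $n$ and letting $n\to\infty$ shows that $\theta\ge h(Z)-h(Y)$.

In the chain rule for $\mathcal H(X_\Lambda|Y_\Lambda)$, each term conditions on a subset of the variables in a shift of $\theta$. Therefore
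$$\mathcal H(X_\Lambda|Y_\Lambda)\ge|\Lambda|\theta\ge|\Lambda|\,(h(Z)-h(Y)).\tag{14}$$
Subtracting Eq. 14 from Eq. 13 gives
$$\mathcal H(Y_\Lambda)-|\Lambda|\,h(Y)\le(|\Lambda|-|\Lambda^\circ|)\log A.$$
The left side equals $\sum_{s\in\Lambda}\beta(S_s)$, where $S_s=\{s-u:u\in\Lambda,\ u<s\}$. Choose the smallest term. □

**Lemma 2.** *Let $a_0=0$ and $a_1,\dots,a_d\in\mathbb Z$. Let $\Lambda_\ell$ be the set of sums of $\ell$ of these numbers, with repetition. For $\ell\ge1$,*
$$|\Lambda_\ell|\le\binom{\ell+d}{d},\qquad \ell\,|\Lambda_\ell|\le(\ell+d)\,|\Lambda_{\ell-1}|.$$

*Proof.* Represent each $x\in\Lambda_\ell$ by the lexicographically least $\alpha\in\mathbb Z_{\ge0}^{d+1}$ with $\sum_i\alpha_i=\ell$ and $\sum_i\alpha_ia_i=x$. Call the set of representatives $\mathcal M_\ell$. Counting all vectors with sum $\ell$ gives the first bound.

Let $\mathbf e_i$ denote a unit vector. If $\alpha\in\mathcal M_\ell$ and $\alpha_i\ge1$, then $\alpha-\mathbf e_i\in\mathcal M_{\ell-1}$. Otherwise, adding $\mathbf e_i$ to a smaller representative would contradict the minimality of $\alpha$. The map $(\alpha,i)\mapsto(\alpha-\mathbf e_i,i)$ is injective, so
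$$\ell|\Lambda_\ell|=\sum_{\alpha\in\mathcal M_\ell}\sum_{i=0}^d\alpha_i\le\sum_{\alpha'\in\mathcal M_{\ell-1}}\sum_{i=0}^d(\alpha_i'+1)=(\ell+d)|\Lambda_{\ell-1}|.\qquad\square$$

**Proof of Theorem 1.** First let $d=k$ and $K=\{a_1,\dots,a_d\}$. Put $\eta=\epsilon/\log A<1$ and $\ell=\lceil d/\eta\rceil-d\ge1$. For $\Lambda=-\Lambda_\ell$, we have $\Lambda^\circ\supset-\Lambda_{\ell-1}$. Lemmas 1 and 2 give a set $S$ with
$$\beta(S)\le\frac d{\ell+d}\log A\le\epsilon.$$
Since $d!\ge e(d/e)^d$, its size satisfies
$$|S|+1\le\binom{\ell+d}d\le\frac{(d/\eta)^d(1+\eta/d)^d}{d!}\le\left(\frac e\eta\right)^d.$$

Now suppose that the source is white. If $k=1$, then $Y$ is i.i.d. and $m(\epsilon)=0$. Otherwise, put $a=\min K$ and $Z'_s=(X_{s-a},Y_s)$. The pair $(X_{s-a},\xi_s)$ is independent of $Z'_{<s}$. The other inputs of $Y_s$ are the first coordinates of $Z'_{s-(a'-a)}$, for $a'\in K\setminus\{a\}$. So $Z'$ is a $(k-1)$-lag system. Since $m(\epsilon)$ depends only on the law of $Y$, the first part applies with $d=k-1$. □

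### A.2 CONTRACTION ACROSS TIME SCALES

For a random vector $C\in\{0,1\}^n$ and any random variable $V$, define the *deficiency*
$$\Delta(C|V)=n-\mathcal H(C|V).$$
It is nonnegative, and more conditioning can only increase it. It obeys the chain rule $\Delta(C,C'|V)=\Delta(C|V)+\Delta(C'|C,V)$. It is unchanged by applying to $C$ a bijection of $\{0,1\}^n$ that depends on $V$.

**Lemma 3.** *Let $C,C'$ be binary vectors and $O=C\oplus N$. Suppose that $N$ has i.i.d. ${\rm Ber}((1-\rho)/2)$ coordinates and is independent of $(C,C',V)$. Then*
$$\Delta(O|V)\le\rho^2\Delta(C|V),\tag{15}$$
$$\Delta(C'|O,V)\le\Delta(C'|V)+\rho^2\Delta(C',C|V).\tag{16}$$

*Proof.* For $|u|\le1$, let
$$\psi(u)=1-h_2\!\left(\frac{1-u}2\right)=\frac1{\ln2}\sum_{l\ge1}\frac{u^{2l}}{2l(2l-1)}.$$
The series shows that $\psi(\rho u)\le\rho^2\psi(u)$. Put $u_i=\mathbb E[(-1)^{C_i}|C_{<i},V]$. Then
$$\mathcal H(O_i|O_{<i},V)\ge\mathcal H(O_i|C_{<i},N_{<i},V)=1-\mathbb E\psi(\rho u_i)\ge1-\rho^2\,\mathbb E\psi(u_i).$$
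Since $\sum_i\mathbb E\psi(u_i)=\Delta(C|V)$, summing over $i$ proves Eq. 15.

Next, nonnegativity and the chain rule give
$$\Delta(C'|O,V)\le\Delta(C',O|V)=\Delta(C'|V)+\Delta(O|C',V).$$
By Eq. 15, the last term is at most $\rho^2\Delta(C|C',V)\le\rho^2\Delta(C',C|V)$. □

In the next lemma, the index $i\ge0$ measures age, so larger indices lie further in the past. The parameters are those of Sec. 3.1.

**Lemma 4.** *Let $C,\Sigma,\tilde E$ be random binary sequences with*
$$C_i=C_{i+b_1}\oplus\cdots\oplus C_{i+b_d}\oplus\Sigma_i\oplus\tilde E_i\qquad(i\ge0),\tag{17}$$
*where each $\tilde E_i\sim{\rm Ber}(\delta)$ is independent of $(\Sigma,C_{>i})$. Let $O=C\oplus\tilde N$, where $\tilde N$ is i.i.d. ${\rm Ber}(p)$ and independent of $(C,\Sigma)$. If $U$ is a function of $(\Sigma,O_{\ge b_d})$, then*
$$\Delta(O_0|U,O_{[1,b_d)})\le\rho^{2d}\,\Delta(C_{[0,b_d)}|U)+\gamma.$$

*Proof.* **Step 1: each scale forgets the distant past.** Fix $1\le j<d$ and put $G_j=(\Sigma,C_{\ge b_{j+1}})$. We claim that
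$$\Delta(C_{[0,b_j)}|G_j)\le\gamma_j:=b_j(1-2\delta)^{2(M-1)}.\tag{18}$$

Cut $[0,b_{j+1})$ into the $M$ blocks $I_l=[lb_j,(l+1)b_j)$, $0\le l<M$. Consider Eq. 17 for $i\in I_l$, where $l\le M-2$. The term $\Sigma_i$ and the terms with lags $b_{j+1},\dots,b_d$ are functions of $G_j$. The remaining $C$ terms have indices in $I_l\cup I_{l+1}$. So, over $\mathbb F_2$,
$$P\,C_{I_l}=Q\,C_{I_{l+1}}\oplus g_l\oplus\tilde E_{I_l},$$
where $g_l$ is a function of $G_j$. The matrix $P$ is triangular with unit diagonal, because $C_i$ is the remaining term of smallest index. So is $Q$, because $C_{i+b_j}$ is the remaining term of largest index. Both are therefore invertible.

By Eq. 17, $(\Sigma,C_{>i})$ determines $\tilde E_{>i}$. Hence $\tilde E_{I_l}$ has independent coordinates and is independent of $(C_{I_{l+1}},G_j)$. Applying Eq. 15 with $1-2\delta$ in place of $\rho$ gives
$$\Delta(C_{I_l}|G_j)\le(1-2\delta)^2\,\Delta(C_{I_{l+1}}|G_j).$$
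Iterating from $\Delta(C_{I_{M-1}}|G_j)\le b_j$ proves Eq. 18.

**Step 2: each scale costs a factor $\rho^2$.** For $1\le j\le d$, put
$$V_j=(U,O_{[b_j,b_d)}),\qquad \nu_j=\Delta(C_{[0,b_j)}|V_j).$$
Let $j<d$. The noise on $[b_j,b_{j+1})$ is independent of $(C,V_{j+1})$. Applying Eq. 16 to the vectors $C_{[0,b_j)}$ and $C_{[b_j,b_{j+1})}$ gives
$$\nu_j\le\Delta(C_{[0,b_j)}|V_{j+1})+\rho^2\nu_{j+1}.$$
The variable $V_{j+1}$ is a function of $(G_j,\tilde N)$, and $\tilde N$ is independent of $(C,\Sigma)$. By Eq. 18, the first term is at most $\gamma_j$. Therefore
$$\nu_1\le\rho^{2(d-1)}\nu_d+\sum_{j<d}\gamma_j\le\rho^{2(d-1)}\nu_d+\gamma,$$
where we used $\sum_{j<d}b_j\le M^{d-1}$.

Finally, $b_1=1$, so Eq. 15 gives $\Delta(O_0|V_1)\le\rho^2\nu_1$. Since $\nu_d=\Delta(C_{[0,b_d)}|U)$, the lemma follows. □

### A.3 NECESSARY NUMBER OF LAGS AND HASH BITS

In the register system, take $C_i=X_{-1-i}$, $\Sigma=0$ and $O_i=Y_{-i}$. These satisfy the hypotheses of Lemma 4, and $C_{[0,t)}$ is uniform. So every statistic $U$ of $Y_{\le-t}$ satisfies
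$$\mathcal H(Y_0|U,Y_{(-t,0)})\ge1-\rho^{2d}\,\mathcal I(C_{[0,t)};U)-\gamma.\tag{19}$$

**Proof of Theorem 3.** The expected log loss is at least the left side of Eq. 19, where $U$ is the summary. We have $d=k$ and $\mathcal I(C_{[0,t)};U)\le\mathcal H(U)\le B$. □

**Proof of Theorem 2, register system.** Put $S'=S\cap[t,\infty)$ and $U=O_{S'}$. Then
$$\mathcal I(C_{[0,t)};U)\le\mathcal H(O_{S'})-\mathcal H(O_{S'}|C)\le|S'|\,\psi(\rho)\le|S|\rho^2.$$
Since $(U,Y_{(-t,0)})$ determines $Y_{-S}$, Eq. 19 gives the claim. □

**Proof of Theorem 2, parity system.** We mask the source with uniform bits, as in the usual passage from syndrome decoding to channel decoding.

Put $\tilde N_i=X_{-1-i}$ and $\tilde E_i=E_{-i}$. Let $(C_i)_{i\ge0}$ be i.i.d. uniform bits, independent of the system. For a binary sequence $v$, write $(\Pi v)_i=v_i\oplus v_{i+b_1}\oplus\cdots\oplus v_{i+b_d}$. Define
$$\Sigma=\Pi C\oplus\tilde E,\qquad O=C\oplus\tilde N.$$
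Then Eq. 17 holds, $\tilde N$ is independent of $(C,\Sigma)$, and
$$Y_{-i}=(\Pi\tilde N)_i\oplus\tilde E_i=\Sigma_i\oplus(\Pi O)_i.\tag{20}$$

We check the remaining hypothesis of Lemma 4. Given $(\tilde E,C_{>i})$, the map $C_{[0,i]}\mapsto\Sigma_{[0,i]}$ is a triangular bijection. So $\Sigma_{[0,i]}$ is uniform and independent of $(\tilde E,C_{>i})$. It follows that $\tilde E_i$ is independent of $(\Sigma_{[0,i]},\tilde E_{>i},C_{>i})$, and this triple determines $(\Sigma,C_{>i})$.

Now put
$$S_0=S\cup\{0\},\quad R=\max S_0,\quad F=[0,b_d),\quad J=[b_d,b_d+R],\quad U=(\Sigma_{S_0},O_J).$$
Given $(C_F,\tilde E)$, the map $C_J\mapsto\Sigma_{[0,R]}$ is also a triangular bijection, because the largest index in $\Sigma_i$ is $i+b_d$. Thus $\Sigma_{S_0}$ is independent of $C_F$, and $\Delta(C_F|\Sigma_{S_0})=0$. Eq. 16 and the uniformity of $C$ give
$$\Delta(C_F|U)\le\rho^2\Delta(C_{F\cup J}|\Sigma_{S_0})=\rho^2\,\mathcal I(C_{F\cup J};\Sigma_{S_0})\le\rho^2(|S|+1).$$

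By Eq. 20, both $Y_{-S}$ and $Y_0\oplus O_0$ are functions of $(U,O_{[1,b_d)})$. Lemma 4 therefore yields
$$\mathcal H(Y_0|Y_{-S})\ge\mathcal H(Y_0|U,O_{[1,b_d)})=\mathcal H(O_0|U,O_{[1,b_d)})\ge1-(|S|+1)\rho^{2d+2}-\gamma.\qquad\square$$
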